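# Sharp estimates for the fluctuation of the supremum of i.i.d. sums beyond polynomial covering numbers

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $Z$ be the supremum of $|\sum_{i\le n}f(\xi_i)|$ for i.i.d. variables $\xi_i$, over a countable class of centred functions bounded by 1 with variances at most $\sigma^2$. Suppose that the uniform $L_1$-entropy of the class is bounded by a nonincreasing function $H$. We prove that $\operatorname{Var}Z\le \mathrm{const.}\,(n\sigma^2+1)$ holds in all such models if and only if $\int_0^1\varepsilon H(\varepsilon)\,d\varepsilon<\infty$. Under a convexity condition on $H$, we find the worst-case deviation of $Z$ from its mean up to universal constants, at all probability levels between a small constant and $e^{-n}$. It is the deviation of a single sum plus that of an explicit Rademacher sum. We also find, in every separable infinite-dimensional Banach space, the optimal power of $n$ in the corresponding variance bound for norms of bounded i.i.d. sums.

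## The question to be answered

Take i.i.d. random variables $\xi_1,\dots,\xi_n$, $n\ge2$, with distribution $\mu$. Take a countable class $\mathcal F$ of measurable functions satisfying
$$|f|\le1,\qquad \int f\,d\mu=0,\qquad \int f^2\,d\mu\le\sigma^2,\qquad 0<\sigma\le 1. \tag{1}$$
We work with unnormalized sums and put
$$Z=\sup_{f\in\mathcal F}\Big|\sum_{i=1}^nf(\xi_i)\Big|,\qquad \lambda=n\sigma^2 .$$

Major [9] studied classes with polynomially increasing covering numbers. He showed that above an explicit level the tail of $Z$ obeys the bound that Bennett's inequality gives for one sum. He observed that this level must lie above the concentration point of $Z$. He also raised the problem of controlling, for other classes, the irregular effects that chaining does not handle.

For larger classes the concentration point can grow like a power of $n$, however small $\sigma$ is. So we measure $Z$ from its expectation. How far can the covering hypothesis be weakened before $Z-EZ$ stops behaving like one sum, and what happens beyond that point?

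Talagrand's concentration inequality [15], with the constants of Bousquet [3] and Klein and Rio [6], gives Bennett-type bounds with variance $\lambda+2EZ$. We shall replace $EZ$ by an entropy integral, which can be smaller by a power of $n$, and show that this integral cannot be improved.

Throughout, $c$ and $C$ denote positive universal constants whose values may change.

## Definition of the models and of the two scales of fluctuation

Let $\mathcal N(\varepsilon,\mathcal F,L_1(\nu))$ be the least number of closed $L_1(\nu)$-balls of radius $\varepsilon$, centred in $\mathcal F$, that cover $\mathcal F$.

**Definition of a model with entropy bound $H$.** Let $H:(0,1]\to[0,\infty)$ be nonincreasing. An *$(n,\sigma,H)$-model* consists of a sample and a class that satisfy (1) and
$$\log\mathcal N(\varepsilon,\mathcal F,L_1(\nu))\le H(\varepsilon)$$
for all $0<\varepsilon\le1$ and all probability measures $\nu$. We call $H$ *regular* if $g(u)=H(e^{-u})$ is convex, $g(0)=0$ and $g(u)\ge u$.

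Major's hypothesis is $H(\varepsilon)=\log D+L\log\frac1\varepsilon$. The functions $L\log\frac1\varepsilon$ with $L\ge1$, and $\varepsilon^{-p}-1$ with $p\ge1$, are regular.

**Definition of the scales of fluctuation.** Put $H_n=\min(H,n)$ and $V_n=\int_0^1\varepsilon H_n(\varepsilon)\,d\varepsilon$. For $x\ge1$ put
$$B(x)=\sqrt{\lambda x}+\frac{x}{\log(e+x/\lambda)},\qquad
K(x)=\inf_{\delta>0}\Big\{\delta x+\int_0^1\min\Big(1,\frac\varepsilon\delta\Big)H_n(\varepsilon)\,d\varepsilon\Big\}.$$

Up to constants, $B(x)$ is the deviation that Bennett's inequality allows one sum at probability $e^{-x}$. The next example explains $K(x)$.

## An example behind the lower bounds

**Example.** Fix an integer $k\ge1$ and weights $t_1,\dots,t_n\in[0,\frac13]$. Let $X=\{1,\dots,n\}\times\{-k,\dots,k\}$, with $\mu(j,0)=\frac1{2n}$ and $\mu(j,l)=\frac1{4kn}$ for $l\ne0$. Let $\mathcal F$ consist of the functions
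$$f_r(j,l)=t_j\big(1_{\{l=r_j\}}-1_{\{l=-r_j\}}\big),\qquad r\in\{-k,\dots,k\}^n .$$

For $t=(t_1,\dots,t_n)$ write
$$\|t\|_{(x)}=\inf\{\|t'\|_1+\sqrt x\,\|t''\|_2:\ t=t'+t''\}.$$

**Estimates for the Example.**

1.) *The functions $f_r$ are centred, and $n\int f_r^2\,d\mu\le\frac1{2k}\sum t_j^2$.*

2.) *For all $\nu$ and $\varepsilon$,*
$$\log\mathcal N(\varepsilon,\mathcal F,L_1(\nu))\le\sum_{j:\,t_j>\varepsilon}\log\min\Big(2k+1,\frac{3t_j}\varepsilon\Big).$$

3.) *We have $EZ\ge\frac1{2e}\sum t_j$ and $\operatorname{Var}Z\ge\frac1{4e}\sum t_j^2$. For every real $a$ and every $x\ge1$,*
$$P\big(|Z-a|\ge c\|t\|_{(x)}\big)\ge e^{-Cx}.$$

As $k\to\infty$ the variances of the individual sums tend to zero and the covering numbers stay under control. Yet the supremum fluctuates at least as much as a Rademacher sum with coefficients of order $t_j$. The Theorem says that, in the worst case, this is the only effect to be added to the fluctuation of one sum.

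## The results

**Theorem.**

1.) *Let $H$ be regular. For all $n$, $\sigma$ and $1\le x\le n$ there is an $(n,\sigma,H)$-model in which*
$$P\big(|Z-a|\ge c(B(x)+K(x))\big)\ge e^{-Cx}\quad\text{for every real }a .$$
*There is also an $(n,\sigma,H)$-model with $\operatorname{Var}Z\ge c(\lambda+V_n)$.*

2.) *Let $H$ be any nonincreasing function. In every $(n,\sigma,H)$-model, $\operatorname{Var}Z\le C(\lambda+V_n)$ and*
$$P\big(|Z-EZ|\ge C(B(x)+K(x))\big)\le e^{-x}\quad\text{for }1\le x\le n .$$

The function $(B(x)+K(x))/x$ is nonincreasing. Hence for regular $H$ the two parts determine the worst-case deviation at probability $e^{-x}$, up to universal constants, for $C\le x\le n$.

For $H(\varepsilon)=\varepsilon^{-p}-1$ the worst-case variance has the following order, with constants depending on $p$:
$$\lambda+1\quad(1\le p<2),\qquad \lambda+\log n\quad(p=2),\qquad \lambda+n^{1-2/p}\quad(p>2).$$
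The proof uses the Example with $t_j\asymp j^{-1/p}$. There $EZ$ is at least of order $n^{1-1/p}$, so for every $p>1$ and bounded $\lambda$ the bound $\lambda+2EZ$ is too large by a power of $n$.

The first extension gives the exact frontier of the covering hypothesis. It needs no regularity.

**First extension of the Theorem.** *For a nonincreasing $H$ the following are equivalent.*

(i) $\int_0^1\varepsilon H(\varepsilon)\,d\varepsilon<\infty$.

(ii) *There is an $A=A(H)$ such that $P(|Z-EZ|\ge A\,B(x))\le e^{-x}$ for $1\le x\le n$, in all $(n,\sigma,H)$-models with $n\sigma^2\ge1$.*

(iii) *There is an $A=A(H)$ such that $\operatorname{Var}Z\le A(n\sigma^2+1)$ in all $(n,\sigma,H)$-models.*

Condition (i) is strictly weaker than finiteness of the chaining integral $\int_0^1\sqrt H$. Indeed, $\varepsilon\sqrt{H(\varepsilon)}\le\int_0^1\sqrt H$, and a function $H(\varepsilon)\asymp\varepsilon^{-2}\log^{-2}(e/\varepsilon)$ separates the two conditions.

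These lower bounds concern the worst class with a given entropy bound. A particular class may behave better. For norms, however, the exponent can be found in each space separately.

A Banach space $\mathbb B$ has type $p$ if there is a $T$ such that $E\|\sum\epsilon_iz_i\|\le T(\sum\|z_i\|^p)^{1/p}$ for all finite sequences $z_i\in\mathbb B$. Here and below the $\epsilon_i$ are independent random signs. Let $p(\mathbb B)\in[1,2]$ be the supremum of the types of $\mathbb B$.

**Second extension of the Theorem.** *Let $\mathbb B$ be a real, separable, infinite-dimensional Banach space. Consider the exponents $\alpha\ge0$ for which there is an $A$ such that*
$$\operatorname{Var}\Big\|\sum_{i=1}^n\xi_i\Big\|\le A\Big(n\sup_{f\in\mathbb B^*,\,\|f\|\le1}Ef(\xi_1)^2+n^\alpha\Big)$$
*for all $n$ and all i.i.d. centred vectors with $\|\xi_i\|\le1$. Their infimum equals $\frac2{p(\mathbb B)}-1$.*

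The bound $\lambda+2EZ$ gives only the exponent $1/p(\mathbb B)$.

## Proof of the lower bounds

**Proof of the estimates for the Example.** Part 1 is immediate.

For part 2, let $X_j=\{j\}\times\{-k,\dots,k\}$. Call a pair $\{(j,l),(j,-l)\}$, $l\ne0$, heavy if $t_j$ times its $\nu$-measure exceeds $\varepsilon\nu(X_j)$. The block $X_j$ contains at most $\min(k,t_j/\varepsilon)$ heavy pairs, and none if $t_j\le\varepsilon$. Replace $r_j$ by $0$ whenever its pair is not heavy. This moves $f_r$ by at most $\sum_j\varepsilon\nu(X_j)=\varepsilon$ in $L_1(\nu)$. At most $\prod_{t_j>\varepsilon}(1+2\min(k,t_j/\varepsilon))$ functions result, which proves part 2.

For part 3, let $N_{j,l}$ count the sample points equal to $(j,l)$. Then
$$Z=\sum_jt_j\max_l|N_{j,l}-N_{j,-l}|.$$
Let $J$ be the set of indices $j$ for which $X_j$ contains exactly one sample point. We have $P(j\in J)=(1-\frac1n)^{n-1}\ge\frac1e$.

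Condition on the block of each sample point, and on the positions of the points in the blocks $X_j$, $j\notin J$. The maxima with $j\in J$ are then independent and uniform on $\{0,1\}$. So $Z$ is conditionally a constant plus $\frac12\sum_{j\in J}t_j\epsilon_j$. This gives the bounds on the mean and the variance. By symmetry it also gives
$$P(|Z-a|\ge y)\ge P\Big(\sum_{j\in J}t_j\epsilon_j\ge2y\Big).$$

The norm $\|\cdot\|_{(x)}$ is monotone in the absolute values of the coordinates. Thus $\|t1_J\|_{(x)}\le\|t\|_{(x)}$, and Jensen's inequality gives $E\|t1_J\|_{(x)}\ge\|t\|_{(x)}/e$. Consequently $\|t1_J\|_{(x)}\ge\|t\|_{(x)}/6$ with probability at least $\frac15$.

Montgomery-Smith's theorem [11] states that $P(\sum s_j\epsilon_j\ge c\|s\|_{(x)})\ge ce^{-Cx}$ for every finite sequence $s$. Applying it to $s=t1_J$ finishes the proof. ∎

**Proof of part 1 of the Theorem.** The right derivative $g'$ of $g(u)=H(e^{-u})$ is nondecreasing and at least 1. For $j\le n$ put
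$$u_j=\inf\{u\ge0:\ g'(u)\ge j\},\qquad t_j=\tfrac13e^{-u_j},$$
with $\inf\emptyset=\infty$. Then $t_1=\frac13$, and
$$\sum_j(u-u_j)_+=\int_0^u\min(\lfloor g'\rfloor,n)\le g(u).$$
By parts 1 and 2 of the estimates, the Example is an $(n,\sigma,H)$-model once $k$ is large.

In the other direction, $\min(g(u),n)\le\int_0^{u+1}\min(g',n)$. Indeed, either $g'\le n$ on $[0,u]$, or $g'\ge n$ on $[u,u+1]$. Since $g'\le2\lfloor g'\rfloor$, we get $H_n(\varepsilon)\le2\sum_j\log_+(9t_j/\varepsilon)$. Integration gives
$$\int_0^1\min\Big(1,\frac\varepsilon\delta\Big)H_n(\varepsilon)\,d\varepsilon\le162\sum_j\min\Big(t_j,\frac{t_j^2}\delta\Big). \tag{2}$$

With $\delta=1$ this yields $V_n\le162\sum t_j^2$. If $t=t'+t''$, the sum in (2) is at most $2\|t'\|_1+4\|t''\|_2^2/\delta$. Optimizing over $\delta$ gives $K(x)\le C\|t\|_{(x)}$. So the Example has deviation at least $c(K(x)+1)$ with probability at least $e^{-Cx}$, and variance at least $c(V_n+1)$.

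It remains to produce the deviation $cB(x)$ when $B(x)\ge4$. Let $\mathcal F$ consist of the single function $1_G-p$, where $\mu(G)=p=\sigma^2/128$. Put $y=B(x)/4$, so that $1\le y\le n/2$ and $y\ge\sqrt\lambda/4$. Chebyshev's inequality gives $P(Z\le y/2)\ge\frac12$. The standard lower bound for binomial tails, which follows from Stirling's formula, gives
$$P(Z\ge y)\ge c\exp\Big\{-Cy\log\Big(1+\frac y{np}\Big)\Big\}\ge e^{-Cx}.$$
In the last step we used $y\le\sqrt{\lambda x}$ if $x\le\lambda$, and $y\le Cx/\log(e+x/\lambda)$ otherwise.

Hence $P(|Z-a|\ge y/4)\ge e^{-Cx}$ for every $a$. With $x=1$ this also gives $\operatorname{Var}Z\ge c\lambda$ when $\lambda\ge16$. Choosing the better of the two models proves both assertions. ∎

## Proof of the upper bounds

We pass to a Poisson sample and reveal it in small portions, always at a point that has little influence on the supremum. Lemmas 1–3 show that such a point exists while enough mass is unrevealed. The Proposition adds up the contributions of the portions.

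Say that $f$ *cuts out* $R\subset\{1,\dots,m\}$ from the sequence $z_1,\dots,z_m$ at level $s$ if $|f(z_i)|>s$ for $i\in R$ and $|f(z_i)|\le s/2$ for $i\notin R$. The covering hypothesis enters only through the following condition, in which $v:(0,1)\to[0,\infty)$ is nonincreasing.

**(S)** *If functions of $\mathcal F$ cut out all subsets of a sequence of length $m$ at level $s$, then $m\le v(s)$.*

**Lemma 1.** *An $(n,\sigma,H)$-model satisfies (S) with $v(s)=8H(s/16)$.*

*Proof.* Let $\nu$ be the empirical measure of the sequence. Suppose two functions lie in one $L_1(\nu)$-ball of radius $s/16$ and cut out $R$ and $R'$. Then $|R\triangle R'|\le m/4$. By Hoeffding's inequality one ball accounts for at most $2^me^{-m/8}$ subsets. Hence $m/8\le H(s/16)$. ∎

Replacing $H$ by this $v$ increases $K(x)$ and $V_n$ by at most a universal factor. From now on we assume only (1) and (S), and define $K$ and $V_n$ with $v$ in place of $H$. Condition (S) is preserved by passing to a subclass and by passing to $\mathcal F\cup(-\mathcal F)$. Until the last step, $\mathcal F$ is finite and symmetric.

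Below, $\nu$ is a finite measure of total mass $|\nu|$, and $\eta$ is a Poisson process with intensity $\nu$. We write $\nu(f)$ and $\eta(f)$ for integrals, and treat repeated points of $\eta$ as distinct. Put
$$\psi(v,u)=\int_0^{\min(v,u)}\log\frac uy\,dy .$$
This equals $v\log(eu/v)$ for $v\le u$, and $u$ otherwise.

**Lemma 2.** *If $|\nu|\le u$, $b>0$ and $0<s<1$, then*
$$\log E\max_f\,(1+b)^{\eta(|f|>s)}e^{-b\nu(|f|>s/2)}\le\psi(v(s),bu).$$

*Proof.* Let $\eta'$ be an independent Poisson process with intensity $b\nu$. The first factor under the maximum is the sum of $b^{|R|}$ over the subsets $R$ of $\eta$ on which $|f|>s$. The second is the probability that $|f|\le s/2$ on $\eta'$. So the expectation is at most
$$\sum_{r\ge0}\frac{b^r}{r!}\int P\big(\exists f:\ |f|>s\text{ on }z_1,\dots,z_r,\ \ |f|\le s/2\text{ on }\eta'\big)\,\nu^{\otimes r}(dz).$$

By the multivariate Mecke formula [8, Chapter 4], applied to $\eta'$, this is the expected number of subsets cut out from $\eta'$ at level $s$. By (S) and Sauer's lemma [14] it is at most
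$$E\sum_{j\le v(s)}\binom{|\eta'|}{j}\le\sum_{j\le v(s)}\frac{(bu)^j}{j!}\le e^{\psi(v(s),bu)}.$$
The last step uses $w^j\le(w/v)^vv^j$ for $j\le v\le w$. ∎

For the next two statements fix positive numbers $\beta$ and $x$ such that
$$2\Psi(\beta)<x\le n,\qquad\text{where}\quad\Psi(\beta)=\int_0^1\min(\beta^2s,\beta)\min(v(s),n)\,ds. \tag{3}$$

**Lemma 3.** *There is a continuous function $\rho\ge0$ on $[x,\infty)$ with $\beta\rho\le4$ and $\beta^2\int_x^n\rho^2\le Cx$, such that*
$$E\max_f\big[\eta(|f|)-4e^{2\beta}\nu(|f|)\big]\le u\rho(u)\quad\text{whenever }|\nu|=u\ge x. \tag{4}$$
*If instead $|\nu|\le x$ and $\max_f\nu(f^2)\le\lambda$, then*
$$\log E\exp\big\{\beta\max_f\eta(|f|)\big\}\le C(x+\lambda\beta^2e^{4\beta}). \tag{5}$$

*Proof.* Put $\delta=\min(1,1/\beta)$ and split $|f|=\min(|f|,\delta)+(|f|-\delta)_+$. The two terms are the integrals of $1_{\{|f|>s\}}$ over $s\in(0,\delta)$ and $s\in(\delta,1)$. Also $\int_0^11_{\{|f|>s/2\}}\,ds\le2|f|$.

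*Small values.* Lemma 2 with $b=1$, Jensen's inequality and integration in $s$ give
$$E\max_f\big[\eta(\min(|f|,\delta))-3\nu(|f|)\big]\le2\int_0^\delta\psi(v(s),u)\,ds=2u\rho_1(u). \tag{6}$$
Here
$$\rho_1(u)=\int_0^1\tau(uy)\log\frac1y\,dy,$$
and $\tau(y)$ is the Lebesgue measure of $\{s<\delta: v(s)>y\}$.

Since $\tau\le\delta$, we have $\beta\rho_1\le1$. Minkowski's inequality and $\int_0^1y^{-1/2}\log\frac1y\,dy=4$ give
$$\beta^2\int_0^n\rho_1^2\le16\beta^2\int_0^n\tau^2=16\beta^2\int_0^\delta2s\min(v(s),n)\,ds\le16x .$$

*Large values.* These occur only if $\beta>1$. Then $\Psi(\beta)\ge\frac12\min(v(\delta),n)$. So (3) gives $v(s)<x$ for $s\ge\delta$, and $\beta\int_\delta^1v\le x/2$.

Take $b=e^{2\beta}-1$. For $u\ge x$ and $s\ge\delta$, the inequality $v\log(x/v)\le x$ yields
$$\psi(v(s),bu)\le v(s)\Big(2\beta+\log\frac{eu}x\Big)+x .$$
Hölder's inequality says that $\log E\exp\int_0^1Y_s\,ds\le\int_0^1\log Ee^{Y_s}\,ds$. Apply it with $Y_s=0$ for $s<\delta$, and with $Y_s$ the logarithm of the maximum in Lemma 2 for $s\ge\delta$. For $|\nu|\le u$ we obtain
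$$\log E\max_f\exp\big\{2\beta\,\eta((|f|-\delta)_+)-2b\,\nu(|f|)\big\}\le3x\log\frac{eu}x. \tag{7}$$

Jensen's inequality in (7), together with (6), proves (4) with
$$\rho(u)=2\rho_1(u)+\frac{2x}{\beta u}\log\frac{eu}x .$$
This function has the stated properties.

For (5), use $\beta\eta(|f|)\le|\eta|+\beta\eta((|f|-\delta)_+)$ and the Cauchy–Schwarz inequality. The first term satisfies $\log Ee^{2|\eta|}\le Cx$. The second vanishes if $\beta\le1$. If $\beta>1$, apply (7) with $u=x$, and note that $2b\nu(|f|)\le2b\sqrt{x\lambda}\le x+\lambda e^{4\beta}$. ∎

**Proposition.** *Assume (3). Let $\eta$ have intensity $\nu_0$, where $|\nu_0|=n$ and $\max_f\nu_0(f^2)\le\lambda$. Then $Z^*=\max_f\eta(f)$ satisfies*
$$\log Ee^{\theta(Z^*-EZ^*)}\le C(x+\lambda\beta^2e^{5\beta})\qquad\text{for }\theta=\pm\beta .$$
*The functions need not be centred here.*

*Proof.* We may assume that $\nu_0$ has finite support and rational weights. Indeed, approximate $\nu_0/n$ by empirical measures under which the law of $(f)_{f\in\mathcal F}$ converges weakly. Both the second moments of the functions and the law of $Z^*$ converge. The bound $|Z^*|\le|\eta|$ gives uniform integrability.

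For $w\in\mathbb R^{\mathcal F}$ put $W(w)=\gamma^{-1}\log\sum_fe^{\gamma w_f}$. This function is convex, has bounded second derivatives, and its gradient is a probability vector. It tends uniformly to $\max_f w_f$ as $\gamma\to\infty$.

Write $\hat\eta=(\eta(f))_f$, $\hat z=(f(z))_f$ and $\tilde\nu=(\nu(f^2))_f$, and put $\kappa=50\beta^2e^{5\beta}$. For $\nu\le\nu_0$, with $\eta$ now of intensity $\nu$, define
$$\Lambda(\nu,w)=\log Ee^{\theta W(w+\hat\eta)},\qquad U(\nu,w)=\theta\,EW\Big(w+\hat\eta+\frac\kappa\theta\tilde\nu\Big),$$
$$\Delta(\nu)=\sup_w\,[\Lambda(\nu,w)-U(\nu,w)].$$
Since $U(\nu_0,0)\le\theta EW(\hat\eta)+\kappa\lambda$, it suffices to prove
$$\Delta(\nu_0)\le C(x+\lambda\beta^2e^{4\beta}) \tag{8}$$
and then let $\gamma\to\infty$.

*Step 1: small mass.* For either sign of $\theta$, monotonicity of $W$ gives $U(\nu,w)\ge\theta EW(w+\hat\eta)$. Also $|W(w+\hat\eta)-W(w)|\le\max_f\eta(|f|)$. So (5) and Jensen's inequality bound $\Delta(\nu)$ by the right side of (8) whenever $|\nu|\le x$.

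*Step 2: a point of small influence.* Let $|\nu|=u>x$ and fix $w$. Put $w'=w+\frac\kappa\theta\tilde\nu$ and $\pi_\eta=\nabla W(w'+\hat\eta)$. Define
$$p(z)=E\big[W(w'+\hat\eta+\hat z)-W(w'+\hat\eta)\big],\qquad q(z)=E\sum_f\pi_\eta(f)f(z)^2 .$$
By convexity, the increment in $p(z)$ lies between $\sum_f\pi_\eta(f)f(z)$ and $\sum_f\pi_{\eta+\delta_z}(f)f(z)$. In particular $|p(z)|\le1$. The Mecke formula and (4) give
$$\int E\sum_f\pi_{\eta+\delta_z}(f)|f(z)|\,\nu(dz)=E\sum_f\pi_\eta(f)\,\eta(|f|)\le4e^{2\beta}\int\sqrt q\,d\nu+u\rho(u).$$
Therefore $\int|p|\,d\nu\le\int(5e^{2\beta}\sqrt q+\rho(u))\,d\nu$, and some atom $z$ of $\nu$ satisfies
$$|p(z)|\le5e^{2\beta}\sqrt{q(z)}+\rho(u).$$

Write $p$ and $q$ for the values at this atom. Either $|p|\le10e^{2\beta}\sqrt q$ or $|p|\le2\rho(u)$. Use $e^y-1-y\le\frac12y^2e^{|y|}$, with $|p|\le1$ in the first case and $\beta\rho\le4$ in the second. This gives
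$$e^{\theta p}-1-\theta p\le\kappa q+C\beta^2\rho(u)^2. \tag{9}$$

*Step 3: revealing a small mass at $z$.* Choose $h>0$ so that all weights of $\nu_0$ are multiples of $h$, and consider only measures $\nu\le\nu_0$ with this property. Put $\nu'=\nu-h\delta_z$ and $Y=U(\nu',\cdot)/\theta$. Let $I$ be a Poisson variable with mean $h$. By superposition,
$$\Lambda(\nu,w)=\log Ee^{\Lambda(\nu',w+I\hat z)}\le\Delta(\nu')+\log Ee^{\theta Y(w+I\hat z)},$$
$$U(\nu,w)=\theta\,EY\Big(w+I\hat z+\frac{\kappa h}\theta(f(z)^2)_f\Big).$$

The function $Y$ is 1-Lipschitz in the maximum norm and has bounded second derivatives. The processes with intensities $\nu$ and $\nu'$ can be coupled to agree with probability $1-O(h)$. Hence
$$Y(w+\hat z)-Y(w)=p+O(h),\qquad\sum_f\partial_fY(w)f(z)^2=q+O(h).$$
Expanding in $h$, we get
$$\log Ee^{\theta Y(w+I\hat z)}=\theta Y(w)+h(e^{\theta p}-1)+O(h^2),$$
$$U(\nu,w)=\theta Y(w)+h(\theta p+\kappa q)+O(h^2).$$
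The error terms may depend on $\beta$, $\gamma$ and $\mathcal F$, but they are uniform in $\nu$, $w$ and $z$.

Let $\Delta_u$ be the maximum of $\Delta(\nu)$ over our measures of mass $u$. Subtract the two expansions, use (9), and take the supremum over $w$ and $\nu$. This gives
$$\Delta_u\le\Delta_{u-h}+Ch\beta^2\rho(u)^2+O(h^2)\qquad(u>x).$$
Iterate from $u=n$ until the mass is at most $x$, apply Step 1, and let $h\to0$. The errors add up to $O(h)$, and the Riemann sum tends to $C\beta^2\int_x^n\rho^2\le Cx$. This proves (8). ∎

**Proof of part 2 of the Theorem.** Extend the sample to an infinite i.i.d. sequence and put $Z_m=\max_f\sum_{i\le m}f(\xi_i)$, so that $Z=Z_n$. Let $N$ be an independent Poisson variable with mean $n$, and put $M=EZ_N$. The Proposition applies to $Z_N$ with $\nu_0=n\mu$. Since $n$ is a median of $N$, both $P(N\ge n)$ and $P(N\le n)$ are at least $\frac12$.

The sequence $Z_m$ is a submartingale. Hence $E\Phi(Z_n)\le2E\Phi(Z_N)$ for every nonnegative, increasing, convex $\Phi$.

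For $m\le n$ we have $Z_n\ge Z_m+R_m$, where $R_m=\sum_{i=m+1}^nf_m(\xi_i)$ and $f_m$ is a function attaining $Z_m$. Given the first $m$ points, $R_m$ is a sum of independent centred terms bounded by 1. So, conditionally, $ER_m^2\le\lambda$ and $Ee^{-\beta R_m}\le\exp(\lambda\beta^2e^\beta)$. Average over $m=N$ on the event $N\le n$.

The two comparisons give
$$E(Z-M)^2\le6\operatorname{Var}Z_N+2\lambda,\qquad Ee^{\pm\beta(Z-M)}\le2e^{\lambda\beta^2e^\beta}Ee^{\pm\beta(Z_N-M)}. \tag{10}$$

For $\beta\le1$ we have $\Psi(\beta)=\beta^2V_n$. Apply the Proposition with $x=\beta^2(2V_n+\lambda)$ and let $\beta\to0$. This gives $\operatorname{Var}Z_N\le C(\lambda+V_n)$, and the variance bound follows from (10).

Now fix $1\le x\le n$, and put $Q=B(x)+K(x)$ and $\beta=x/(10Q)$. By the definition of $K$, there is a $\delta$ with $\delta x+\delta\Psi(1/\delta)\le Q$. Then $\beta\le1/\delta$. Since $\Psi(\beta)/\beta$ is nondecreasing,
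$$\Psi(\beta)\le\beta\delta\,\Psi(1/\delta)\le\beta Q=x/10,$$
so (3) holds.

Moreover, $10\beta\le\min(\sqrt{x/\lambda},\log(e+x/\lambda))$. Use the first bound if $x\le\lambda$ and the second otherwise. This gives $\lambda\beta^2e^{5\beta}\le Cx$.

The Proposition and (10) now yield $Ee^{\pm\beta(Z-M)}\le e^{Cx}$. By Jensen's inequality $\beta|EZ-M|\le Cx$, and so
$$Ee^{\pm\beta(Z-EZ)}\le e^{Cx}.$$
This estimate and the variance bound pass to countable classes by bounded convergence. Markov's inequality completes the proof, because $x/\beta=10Q$. ∎

## Proof of the two extensions

**The first extension.** Assume (i), and let $V$ be the value of the integral. If $\lambda\ge1$, then $K(x)\le2\sqrt{xV}\le2\sqrt V\,B(x)$. So the Theorem gives (ii).

Assume (ii), with $A\ge1$. If $\lambda\ge1$, then $B(x)\le2x\sqrt\lambda$. Since $|Z-EZ|\le n$, we get $P(|Z-EZ|\ge2Ax\sqrt\lambda)\le e^{-x}$ for all $x\ge1$. Thus $\operatorname{Var}Z\le CA^2\lambda$. A model with $\lambda<1$ is also a model with $\sigma^2=1/n$, so (iii) follows.

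Finally, suppose that (i) fails. Fix $k$ and put
$$t_j=\sup\{\varepsilon\le\tfrac13:\ H(\varepsilon)\ge j\log(2k+1)\}.$$
Then $\#\{j:t_j>\varepsilon\}\log(2k+1)\le H(\varepsilon)$. So for every $n$ the Example is an $(n,\sigma,H)$-model with $n\sigma^2=\frac1{2k}\sum_{j\le n}t_j^2$. On the other hand,
$$\sum_{j=1}^\infty t_j^2\ge\int_0^{1/3}2\varepsilon\Big(\frac{H(\varepsilon)}{\log(2k+1)}-1\Big)d\varepsilon=\infty .$$
Hence $\liminf_n\operatorname{Var}Z/(n\sigma^2+1)\ge k/(2e)$. Since $k$ is arbitrary, (iii) fails. ∎

**The second extension.** Let $\mathcal F$ be a countable norming subset of the dual unit ball, regarded as a class of functions on the unit ball of $\mathbb B$. Let $1<p<p(\mathbb B)$, and put $q=p/(p-1)>2$.

Suppose that all subsets of $z_1,\dots,z_m$ are cut out at level $s$. For each choice of signs, use the function that cuts out $\{i:\epsilon_i=1\}$. The contraction principle for Rademacher sums and the type inequality give
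$$\frac{ms}4\le E\sup_f\sum_i\epsilon_i|f(z_i)|\le2E\Big\|\sum_i\epsilon_iz_i\Big\|\le2Tm^{1/p}.$$
So (S) holds with $v(s)=(8T/s)^q$, for which $V_n=O(n^{1-2/q})=O(n^{2/p-1})$. The upper bounds were proved from (1) and (S) alone, so $\alpha=2/p-1$ is admissible. If $p(\mathbb B)=1$, then $\alpha=1$ is admissible by the bounded differences inequality.

For the lower bound, take $p\in[p(\mathbb B),2]$ with $p>1$, and let $q$ be its conjugate. By the Maurey–Pisier theorem [10], for every $m\ge2$ there are $e_1,\dots,e_m\in\mathbb B$ such that
$$\Big(1-\frac1m\Big)\|a\|_p\le\Big\|\sum a_je_j\Big\|\le\|a\|_p\qquad\text{for all }a\in\mathbb R^m .$$
Let $\xi_1$ be $0$ with probability $\frac12$, and otherwise uniform on the vectors $\pm e_j$. Then $Ef(\xi_1)^2\le m^{-2/q}$ for $\|f\|\le1$.

Fix $n$ and let $m\to\infty$. The weak variance tends to zero, and $\|\sum\xi_i\|$ converges in law, boundedly, to $S^{1/p}$, where $S$ is binomial with parameters $(n,\frac12)$. The derivative of $y^{1/p}$ is at least $n^{1/p-1}/2$ on $(0,n]$. Therefore $\operatorname{Var}S^{1/p}\ge n^{2/p-1}/16$. Every admissible $\alpha$ is thus at least $2/p-1$, and we let $p$ tend to $p(\mathbb B)$. ∎

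## Earlier results and methods

The closest results I know of are Major's estimates [9] and the concentration inequalities [3, 6, 15]. The former bound $Z$ itself for polynomial covering numbers. The latter hold for every bounded class, at the price of the term $EZ$. The present estimates concern only the spread of $Z$. They do not locate its concentration point.

Unusually strong concentration was known for particular maxima, such as maxima of Poisson variables (Anderson [1]) and geometric scan statistics (Penrose [13]). Improvements on the Poincaré inequality of this kind are called superconcentration. See Chatterjee [4] and, for Poisson functionals, Bhattacharjee and O'Clarey [2].

The Example is a weighted, signed product of copies of the partition example in [9]. The auxiliary process in Lemma 2 is a Poisson version of the ghost sample of Vapnik and Červonenkis. Adaptive revealing underlies the decision tree inequality of [12], its Poisson version by Last, Peccati and Yogeshwaran [7], and Eldan's stochastic localization [5]. In the argument above, the covering numbers guarantee a point of small influence at every stage. The shift $\frac\kappa\theta\tilde\nu$ absorbs the regular part of that influence, and the integral of $\rho^2$ accounts for the irregular part.

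## References

[1] C. W. Anderson, Extreme value theory for a class of discrete distributions with applications to some stochastic processes. *J. Appl. Probab.* 7 (1970).

[2] C. Bhattacharjee and R. O'Clarey, Chaos and superconcentration for Poisson functionals with applications in stochastic geometry. arXiv:2603.23053.

[3] O. Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* 334 (2002).

[4] S. Chatterjee, *Superconcentration and Related Topics.* Springer, 2014.

[5] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23 (2013).

[6] T. Klein and E. Rio, Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33 (2005).

[7] G. Last, G. Peccati and D. Yogeshwaran, Phase transitions and noise sensitivity on the Poisson space via stopping sets and decision trees. arXiv:2101.07180.

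[8] G. Last and M. Penrose, *Lectures on the Poisson Process.* Cambridge University Press, 2017.

[9] P. Major, Sharp tail distribution estimates for the supremum of a class of sums of i.i.d. random variables. *Stochastic Process. Appl.* 126 (2016), 118–137; and the lecture of the same title, 22 October 2015.

[10] B. Maurey and G. Pisier, Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.* 58 (1976).

[11] S. J. Montgomery-Smith, The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* 109 (1990).

[12] R. O'Donnell, M. Saks, O. Schramm and R. Servedio, Every decision tree has an influential variable. *Proc. 46th FOCS* (2005).

[13] M. Penrose, Focusing of the scan statistic and geometric clique number. *Adv. Appl. Probab.* 34 (2002).

[14] N. Sauer, On the density of families of sets. *J. Combin. Theory Ser. A* 13 (1972).

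[15] M. Talagrand, New concentration inequalities in product spaces. *Invent. Math.* 126 (1996).
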